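# Minimax Exponents in the Functional Partial Linear Model with an Unknown Irregular Error Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study estimation of the slope function and of the centered nonparametric function in the functional partial linear model, with errors independent of the covariates. The proposed estimators use calibrated composite quantile scores. They depend on the smoothness indices but not on the error distribution. Under polynomial eigenvalue decay, fourth moments and a non-collinearity condition, they attain the classical one-component rates for every error distribution. They are polynomially faster when the error distribution has a singularity of order $\alpha\in[1,2)$, as the uniform, exponential and $\chi^2(3)$ laws do. If the predictor also satisfies a moment condition that holds for Gaussian processes, and the error density is regular off a finite set, they attain the minimax exponents of both components up to an arbitrarily small loss. We compute these exponents. They couple the two components and include a regime caused by the unknown eigenfunctions.

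**Keywords:** functional data analysis; composite quantile regression; irregular errors; minimax rate; functional principal component analysis

**2010 Mathematics Subject Classification:** 62G08, 62C20

## §1. Introduction

Many regression problems involve a curve together with a scalar covariate; see [1] for background on functional data. The functional partial linear model lets the curve act linearly through a slope $\beta_0$, and the scalar act through an unknown function $g_0$. Suppose that the covariance eigenvalues decay like $j^{-a}$, the coefficients of $\beta_0$ like $j^{-b}$, and that $g_0$ has smoothness $r$. The classical rates for the squared errors, when only one component is present, are $n^{-(2b-1)/(a+2b)}$ and $n^{-2r/(2r+1)}$. The first was obtained by Hall and Horowitz [2], and by Kato [3] for quantile regression. Yan and Yao [4] give recent minimax results for discretely observed curves.

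For the two-component model, Lian [5] studied mean regression, Tang and Kong [6] quantile estimation, and Boente et al. [7] robust splines. Yu, Zhang and Du [8] applied the composite quantile regression (CQR) of Zou and Yuan [9]. Their Theorem 2 states that
$$\|\widehat\beta-\beta_0\|^2=O_p\big(n^{-\frac{2b-1}{a+2b}}+n^{-\frac{2b}{a+2b}+\frac1{2r+1}}\big),\qquad \|\widehat g-g_0\|^2=O_p\big(n^{-\frac{2r}{2r+1}}+n^{-\frac{a+2b-1}{a+2b}}\big).$$
Guo, Fan and Zhu [10] obtained one-component prediction rates for both parts, with Gaussian errors and $\mathsf E(X\mid Z)=0$. Wahl [11] showed in a general least squares setting how undersmoothing a nuisance component removes its effect. To our knowledge, no published bound for this model is faster than the classical rates.

The error conditions of [8], however, admit densities with jumps or steep zeros. Such errors allow faster rates in parametric models [12] and in nonparametric boundary regression [13–15]. Adaptation to unknown irregular noise in location and linear models is studied in [16, 17].

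This paper determines what such errors allow in the functional partial linear model. With a different estimator, we first improve both rates of [8] by a power of $n$ for singular errors, under the same moment condition. Under a stronger moment condition, and for densities regular off a finite set, we then find the exact minimax exponents. They depend on one effective sample size $n^\gamma$, $1<\gamma<2$, shared by the two components. Consequently, apart from a boundary case, one component cannot be estimated as well as if the other were known.

Section 2 gives the model and Section 3 the estimators. Section 4 states the results, Section 5 comments on implementation, and Section 6 gives examples. Proofs are in the Appendix.

## §2. Functional Partial Linear Regression Model

Let $X$ be a centered random element of $H=L^2([0,1])$, let $Z\in[0,1]$, and suppose that
$$Y=\mu_0(X,Z)+\epsilon,\qquad \mu_0(x,z)=\langle\beta_0,x\rangle+g_0(z).\tag{1}$$
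The error $\epsilon$ is independent of $(X,Z)$ and has a fixed unknown distribution function $F$. Its location is unrestricted, so the identifiable part of $g_0$ is $g_0^\circ=g_0-\int_0^1g_0$. The same holds for the criterion in [8], whose quantile intercepts are free. Remark 7 recovers the constant when $\epsilon$ has median zero.

The covariance operator $\Sigma$ of $X$ is positive definite, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and eigenfunctions $v_j$. Write $\xi_j=\langle X,v_j\rangle$, $\beta_{0j}=\langle\beta_0,v_j\rangle$ and $\|u\|_\Sigma^2=\langle u,\Sigma u\rangle$.

## §3. Estimation Method

We repeatedly transform the responses into nearly unbiased pseudo-responses with smaller variance. The transformation is a one-step correction [18] with a weighted CQR score [19]. Its higher derivatives are made to average to zero, in the spirit of higher-order orthogonality [20].

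Put $s=a+2b-1$. Fix $\eta\in(0,1/(24s)]$, an integer $J\ge1$ and $\bar\gamma\in(1,2)$, and let $K=\lceil1/\eta\rceil$. Split the i.i.d. sample into $3J+2$ blocks of $n$ observations. Since $J$ is fixed, $n$ is proportional to the sample size. An observation is *retained* if $\|X_i\|\le n^{1/6}$.

For an effective sample size $\nu\ge n$, define
$$\begin{aligned}
m(\nu)&=\nu^{1/(a+2b)}\vee(\nu/n)^{1/(2a)},& N(\nu)&=\nu^{1/(2r+1)},\\
m^+(\nu)&=\nu^{1/s}\vee(\nu/n)^{1/(2a-1)},& N^+(\nu)&=\nu^{1/(2r)},
\end{aligned}$$
and $\delta(\nu)^2=\{m(\nu)\vee N(\nu)\}/\nu$. Numbers used as dimensions are rounded up.

From the first block compute $\widehat\Sigma=n^{-1}\sum_iX_i\otimes X_i$, and let $H_m$ be the span of its first $m$ eigenfunctions. Let $\mathcal P_N$ be the piecewise polynomials of degree less than $r$ on $N$ equal cells of $[0,1]$. Set
$$\mathcal S(m,N)=\{\langle u,x\rangle+p(z):u\in H_m,\ p\in\mathcal P_N\}.$$
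On the second block, let $\widehat\mu_0$ minimize $\sum_i\rho(Y_i-\mu(X_i,Z_i))$ over $\mathcal S(n^{2/(3s)},n^{1/3})$, where $\rho(x)=\sqrt{1+x^2}$. Put $\delta_0=n^{-1/(6s)}$.

Round $t=1,\dots,J$ uses the retained observations of three new blocks, one for each step below. Put $h=n^{2\eta}\delta_{t-1}$ and $e_i=Y_i-\widehat\mu_{t-1}(X_i,Z_i)$.

**Step 1.** Let $\mathbb P_n$ denote the average over the residuals $e_i$, and let $\Phi\in C^K$ be the Beta$(K+1,K+1)$ distribution function. Consider the smoothed CQR scores
$$\psi(y)=w_0+\sum_{k=1}^{2K}w_k\Phi\{(y-q_k)/l\},\qquad w_k,q_k\in\mathbb R,\quad l>0.$$
Call $\psi$ *admissible* if
$$\mathbb P_n\psi'=1,\qquad \mathbb P_n\psi^{(j)}=0\quad(2\le j<K).\tag{2}$$
Its *cost* is
$$\sigma^2(\psi)=\|\psi^*\|_\infty\,\mathbb P_n\psi^*,\qquad \psi^*=\sum_{j=0}^Kh^j|\psi^{(j)}|.$$
Choose an admissible $\widehat\psi$ whose cost is at most twice the infimum, and set
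$$\nu_t=n\vee\big\{(n/\sigma^2(\widehat\psi))\wedge n^{\bar\gamma}\big\},\qquad\delta_t=\delta(\nu_t).$$
If no score is admissible, take $\widehat\psi=0$ and $\nu_t=n$. If $t\ge2$ and $\nu_t\le\nu_{t-1}$, skip the round and carry over all quantities from round $t-1$, including $\nu$ and $\delta$.

**Step 2.** Write $\nu=\nu_t$, form $\widetilde Y_i=\widehat\mu_{t-1}(X_i,Z_i)+\widehat\psi(e_i)$, and fit these values by least squares three times:

- $\widehat\beta$ is the slope of the fit over $\mathcal S(m(\nu),N^+(\nu))$.
- $\widehat g$ is the piecewise polynomial part of the fit over $\mathcal S(m^+(\nu),N(\nu))$, centered to have integral zero.
- $\widehat u$ is the slope of the fit over $\mathcal S(m(\nu),N(\nu))$.

**Step 3.** Form $\widetilde Y_i$ in the same way on the third block. Let $\widehat p$ be the least squares fit of $\widetilde Y_i-\langle\widehat u,X_i\rangle$ over $\mathcal P_{N(\nu)}$, and put $\widehat\mu_t(x,z)=\langle\widehat u,x\rangle+\widehat p(z)$.

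The final estimators are the values of $\widehat\beta$ and $\widehat g$ after round $J$.

## §4. Asymptotic Results

Throughout, $c$ and $C$ are generic positive constants, $L=\ln n$, and $x_n\sim y_n$ means that $c\le x_n/y_n\le C$. We use the following conditions.

**C1.** $\mathsf E\xi_j^4\le C\lambda_j^2$ for all $j$.

**C2.** $cj^{-a}\le\lambda_j\le Cj^{-a}$, where $a>1$.

**C3.** $|\beta_{0j}|\le Cj^{-b}$, where $b>a/2+1$.

**C4.** $g_0$ lies in a Hölder ball of order $r\ge1$.

**C5.** $Z$ has a density between $c$ and $C$ on $[0,1]$.

**C6.** $\mathsf E\,\mathsf{Var}(\langle u,X\rangle\mid Z)\ge c\|u\|_\Sigma^2$ for all $u\in H$.

**C7.** For each $p\ge2$, $(\mathsf E|\langle u,X\rangle|^p)^{1/p}\le C_p\|u\|_\Sigma$ for all $u\in H$.

For $\alpha\in[1,2)$, we consider two conditions on the error.

**E1($\alpha$).** For some $y_0$, the limits $c_\pm=\lim_{x\downarrow0}x^{-\alpha}|F(y_0\pm x)-F(y_0)|$ exist, are finite, and are not both zero. If $\alpha=1$, then $c_+\ne c_-$.

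**E2($\alpha$).** $F$ has a density $f$ such that $\sqrt f$ is locally absolutely continuous off a finite set. With $d_F$ the distance to that set,
$$\mathsf P\{d_F(\epsilon)\le x\}\le Cx^\alpha,\qquad\int_{d_F>x}\{(\sqrt f)'\}^2\le Cx^{\alpha-2}\qquad(0<x\le1).$$

**Remark 1** C1–C5 are the conditions of [8] without the eigenvalue spacing requirement. Our C6 replaces condition C7 of [8], which bounds the eigenvalues of the residualized score Gram matrix away from zero. That condition needs rescaling, because the smallest of these eigenvalues is at most the $m$th sample eigenvalue, which tends to zero. C6 is a population version with the scaling restored. Our C7 is an additional assumption, satisfied by Gaussian processes, and is not used in Theorem 2.

E1 and E2 both hold with $\alpha=1$ for the uniform, exponential, Pareto and half-Cauchy laws. They also hold for gamma and Weibull laws with shape $\alpha\in(1,2)$. After centering at the median, all these laws satisfy the error conditions of [8].

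**Theorem 2** Assume C1–C6, and take $J=1$ and $\bar\gamma=1/2+(s\wedge4)/6$. Then
$$\|\widehat\beta-\beta_0\|^2=O_p\big(n^{-\gamma'\frac{2b-1}{a+2b}}+n^{-1}\big),\qquad\|\widehat g-g_0^\circ\|^2=O_p\big(n^{-\gamma'\frac{2r}{2r+1}}+n^{-1}\big).$$
These bounds hold with $\gamma'=1$ for every $F$. Under E1($\alpha$) they hold with $\gamma'=\bar\gamma\wedge\{1+(2-\alpha)/(12s)\}>1$.

To state the optimal exponents, define
$$R_\beta(\nu)=\frac{m(\nu)^{a+1}}\nu=\nu^{-\frac{2b-1}{a+2b}}\vee\frac1n\Big(\frac n\nu\Big)^{\frac{a-1}{2a}},\qquad R_g(\nu)=\frac{N(\nu)}\nu=\nu^{-\frac{2r}{2r+1}},$$
and let $\gamma(\alpha)=\gamma_\beta\wedge\gamma_g$, where
$$\gamma_\beta=\frac{2(a+2b)}{\alpha(a+2b-1)+2}\wedge\frac{4a+2-\alpha}{2a\alpha+2-\alpha},\qquad\gamma_g=\frac{2r+1}{\alpha r+1}.$$
Then $1<\gamma(\alpha)\le\gamma(1)<2$. Solving one linear equation in the exponent for each of the three terms in $\delta(\nu)^2$ shows that $\nu_*=n^{\gamma(\alpha)}$ is the solution of
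$$\nu=n\,\delta(\nu)^{\alpha-2},\qquad\text{equivalently}\qquad n\,\delta(\nu)^\alpha=m(\nu)\vee N(\nu).\tag{3}$$

**Theorem 3** Assume C1–C7 and let $\kappa>0$. Take $\bar\gamma=\gamma(1)$, and choose $\eta,J$ with $6\eta+2^{1-J}\le\kappa/2$. For every $\alpha\in[1,2)$ and every $F$ satisfying E1($\alpha$),
$$\|\widehat\beta-\beta_0\|^2=O_p\{n^\kappa R_\beta(\nu_*)\},\qquad\|\widehat g-g_0^\circ\|^2=O_p\{n^\kappa R_g(\nu_*)\}.$$
For arbitrary $F$, the same estimators satisfy the bounds of Theorem 2 with $\gamma'=1$.

For fixed $F$, both theorems hold uniformly over models that satisfy the conditions with the same constants.

Let $\mathcal M$ be the class of models in which $X$ is centered Gaussian, $Z$ is uniform and independent of $X$, $g_0$ has Hölder norm at most one, and
$$\tfrac12j^{-a}\le\lambda_j\le2j^{-a},\qquad\lambda_j-\lambda_{j+1}\ge\tfrac12\{j^{-a}-(j+1)^{-a}\},\qquad|\beta_{0j}|\le2j^{-b}.$$
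Here $a,b,r$ are as in C2–C4. These models satisfy C1–C7 and also the spacing condition of [8].

**Theorem 4** Assume E2($\alpha$). With infima over all estimators based on $n$ observations, including those that know $F$,
$$\inf_{\widetilde\beta}\sup_{\mathcal M}\mathsf P\big\{\|\widetilde\beta-\beta_0\|^2\ge L^{-5}R_\beta(\nu_*)\big\}\to1,\qquad\inf_{\widetilde g}\sup_{\mathcal M}\mathsf P\big\{\|\widetilde g-g_0^\circ\|^2\ge L^{-5}R_g(\nu_*)\big\}\to1.$$

Thus, under E1($\alpha$) and E2($\alpha$), the minimax exponents are those of $R_\beta(\nu_*)$ and $R_g(\nu_*)$, whether or not $F$ is known. We do not determine the subpolynomial factors.

**Corollary 5** Assume E1($\alpha$) and E2($\alpha$), and consider the class $\mathcal M$. If $\gamma_g<\gamma_\beta$, knowing $g_0$ strictly improves the minimax exponent for $\beta_0$. If $\gamma_\beta<\gamma_g$, knowing $\beta_0$ strictly improves the minimax exponent for $g_0^\circ$.

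**Corollary 6** Assume E1(1) and E2(1). The minimax exponent of the squared slope error over $\mathcal M$ is at most $3a/(2a+1)$, with equality when $b$ and $r$ are large enough.

This ceiling comes from the unknown eigenfunctions. In the proof it arises from models in which $\beta_0$ is a multiple of $v_1$.

**Remark 7** Suppose that $F(0)=1/2$ and that $F$ has a positive Lipschitz density near zero. Let $\widehat c$ be the median of $Y_i-\langle\widehat\beta,X_i\rangle-\widehat g(Z_i)$ on one extra block. In the setting of either Theorem 2 or Theorem 3,
$$\|\widehat g+\widehat c-g_0\|^2=O_p(\|\widehat g-g_0^\circ\|^2+n^{-1}).$$
In particular, Theorem 2 then holds for $g_0$ itself.

## §5. Implementation

As in Theorem 2 of [8], the dimensions depend on $a$, $b$ and $r$. Neither $\alpha$ nor the position of the singularity is an input. The initial fit is a convex problem, and Steps 2 and 3 are linear least squares. Step 1 involves a fixed number of parameters. For given $q_k$ and $l$, its constraints are linear in the weights and both factors of the cost are convex. The constants and the sample splitting were chosen for the proofs, and we make no claim about finite sample performance.

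## §6. Examples

Table 1 lists exponents $x$ of squared-error rates $n^{-x}$. The last two rows are the minimax exponents from Theorems 3 and 4.

**Table 1** Exponents for the slope and the centered nonparametric function

| | $\beta_0$; $(a,b,r)=(2,3,2)$ | $g_0^\circ$; $(2,3,2)$ | $\beta_0$; $(2,10,5)$ | $g_0^\circ$; $(2,10,5)$ |
|---|---|---|---|---|
| Theorem 2 of [8] | 11/20 | 4/5 | 9/11 | 10/11 |
| Arbitrary $F$ (upper bound) | 5/8 | 4/5 | 19/22 | 10/11 |
| $\chi^2(3)$ errors | 25/32 | 1 | 73/68 | 20/17 |
| Uniform or exponential errors | 25/24 | 4/3 | 6/5 | 18/11 |

## Appendix: Proof of Theorems

We write "w.h.p." for "with probability tending to one". Settings I and II are those of Theorems 2 and 3. Note that $s>3$. All dimensions used satisfy $m\le\bar m=\lceil m^+(n^{\bar\gamma})\rceil$ and $N\le\bar N=\lceil n^{\bar\gamma/2}\rceil$. In Setting I, $\bar m=o(n^{1/3})$ and $\bar N=O(n^{7/12})$. In Setting II, $\bar m+\bar N\le n^{1-c}$.

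We use two known inequalities.

**(F1)** ([21], Lemma 1 and the comment after it.) Let $V_i$ be i.i.d. in a separable Hilbert space, with $\|V_1\|\le M$ and $\|\mathsf EV_1\otimes V_1\|\le1$. Then
$$\mathsf P\Big\{\Big\|n^{-1}\sum_iV_i\otimes V_i-\mathsf EV_1\otimes V_1\Big\|\ge x\Big\}\le(2n)^2e^{-nx^2/(16M^2+8M^2x)}.$$
Hence the deviation is $o_p(1)$ whenever $\|\mathsf EV_1\otimes V_1\|\le C$ and $(\mathsf E\|V_1\|^{2p})^{1/p}\le C_pn^{1-c}$ for all $p$. Indeed, truncation at $\|V_i\|^2\le n^{1-c/2}$ w.h.p. changes no observation, and changes the expectation by $o(1)$.

**(F2)** ([22], Theorem II.13.) For $k\le l$, the smallest singular value of a $k\times l$ standard Gaussian matrix is below $\sqrt l-\sqrt k-x$ with probability at most $e^{-x^2/2}$.

Let $P_m$ be the orthogonal projection onto $H_m$, and put $Q_m=I-P_m$ and $B_m=m^{-s}+L^4m^{1-2a}/n$. By Taylor's formula there is $p_N\in\mathcal P_N$ with $\|p_N-g_0\|_\infty\le CN^{-r}$.

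**Lemma 8** In either setting, w.h.p. the following hold for all $m\le\bar m$:
$$\|u\|_\Sigma^2\ge\lambda_m\|u\|^2/5\quad(u\in H_m),\qquad\|Q_m\beta_0\|^2\le Cm^aB_m,\qquad\|Q_m\beta_0\|_\Sigma^2\le CB_m.$$
In particular,
$$\|u-\beta_0\|^2\le Cm^a(\|u-P_m\beta_0\|_\Sigma^2+B_m)\qquad(u\in H_m).\tag{4}$$

**Proof of Lemma 8** Put $\Sigma_m=\Sigma+\lambda_mI$ and $V_m=\Sigma_m^{-1/2}X$. Since $\sum_j\lambda_j/(\lambda_j+\lambda_m)\le Cm$, Minkowski's inequality gives
$$(\mathsf E\|V_m\|^{2p})^{1/p}\le C_pm,\tag{5}$$
for $p=2$ under C1 and for all $p$ under C7. Therefore $\|\Sigma_{\bar m}^{-1/2}(\widehat\Sigma-\Sigma)\Sigma_{\bar m}^{-1/2}\|=o_p(1)$. In Setting I this holds because the expected squared Hilbert–Schmidt norm is at most $C\bar m^2/n$. In Setting II it follows from (F1). Thus w.h.p.
$$|\langle u,(\widehat\Sigma-\Sigma)u\rangle|\le\tfrac14(\|u\|_\Sigma^2+\lambda_m\|u\|^2)\qquad(u\in H,\ m\le\bar m).$$
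By the min–max principle, the sample eigenvalues satisfy $\widehat\lambda_m\ge\lambda_m/2$ and $\widehat\lambda_{m+1}\le3\lambda_m/2$. Applying the display again gives the first assertion, and also $\|u\|_\Sigma^2\le3\lambda_m\|u\|^2$ for $u\perp H_m$. So the third assertion follows from the second, and $\|Q_m\Sigma_m^{1/2}\|\le2\lambda_m^{1/2}$.

If $\lambda_j\ge3\lambda_m$, the identity $(\lambda_j-\widehat\Sigma)Q_mv_j=Q_m(\Sigma-\widehat\Sigma)v_j$ yields
$$\|Q_mv_j\|\le4\lambda_m^{1/2}\lambda_j^{-1}\|\Sigma_m^{-1/2}(\widehat\Sigma-\Sigma)v_j\|.$$
All other indices exceed $cm$, so
$$\|Q_m\beta_0\|\le Cm^{1/2-b}+4\lambda_m^{1/2}T_m,\qquad T_m=\sum_j\frac{|\beta_{0j}|}{\lambda_j}\|\Sigma_m^{-1/2}(\widehat\Sigma-\Sigma)v_j\|.$$
The last norm has second moment at most $n^{-1}\mathsf E\xi_j^2\|V_m\|^2\le C\lambda_jm/n$. By C2 and C3, $\sum_j|\beta_{0j}|\lambda_j^{-1/2}\le C$, and hence $\mathsf ET_m\le C\sqrt{m/n}$. Since $T_m$ increases with $m$, Markov's inequality and a union bound over dyadic $m$ give $T_m\le L^2\sqrt{m/n}$ for all $m\le\bar m$ w.h.p. □

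From now on we condition on a first block for which Lemma 8 holds. Let $U$ be an $L^2(\mathsf P)$-orthonormal basis of $\{\langle u,X\rangle:u\in H_m\}$. Let $\pi$ be such a basis of $\mathcal P_N$, chosen cell by cell. Write $A=(U^{\mathsf T},\pi^{\mathsf T})^{\mathsf T}$.

**Lemma 9** The eigenvalues of $\mathsf EAA^{\mathsf T}$ lie in $[c,2]$, and
$$\mathsf E\mu^4\le C(m^2+N)(\mathsf E\mu^2)^2\qquad(\mu\in\mathcal S(m,N)).\tag{6}$$
Let $\widehat G=n^{-1}\sum_iA_iA_i^{\mathsf T}$, summed over the retained observations of a new block. With probability $1-o(1)$, uniformly in $m\le\bar m$ and $N\le\bar N$, we have $\widehat G\succeq cI$ and every cell contains at most $Cn/N$ observations.

**Proof of Lemma 9** For $\mu=\langle u,X\rangle+p(Z)$, C6 gives $\|u\|_\Sigma^2\le C\mathsf E\mu^2$. The triangle inequality then gives $\mathsf Ep(Z)^2\le C\mathsf E\mu^2$. This proves the first claim. C5 gives $|\pi|^2\le CN$, and Lemma 8 gives $|U|^2\le6\|V_m\|^2$. Together with (5), these prove (6). The cell counts follow from Bernstein's inequality.

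In Setting II, w.h.p. every observation is retained, and (F1) applies to $A$.

In Setting I, $\mathsf P(\|X\|>n^{1/6})\le Cn^{-2/3}$. By (6) and the Cauchy–Schwarz inequality,
$$\|\mathsf E\widehat G-\mathsf EAA^{\mathsf T}\|\le C(m+\sqrt N)n^{-1/3}=o(1).$$
The $UU$ and $U\pi$ parts of $\widehat G-\mathsf E\widehat G$ have expected squared Frobenius norms at most $Cm^2/n$ and $CmN/n$, both $o(1)$. The $\pi\pi$ part is block diagonal with blocks of fixed size, and is $O_p(\sqrt{NL/n})$ by Bernstein's inequality. □

Let $(\mathrm I_t)$ denote the following statement: there is a number $c_t$, determined by the model and the blocks used through round $t$, such that $|\mu_0+c_t-\widehat\mu_t|\le n^\eta\delta_t$ at all retained observations of later blocks.

**Lemma 10** For every $F$, $(\mathrm I_0)$ holds w.h.p.

**Proof of Lemma 10** Let $c_0$ solve $\mathsf E\rho'(\epsilon-c_0)=0$. Since $0<\rho''\le1$, the function $D(x)=\mathsf E\{\rho(\epsilon-c_0-x)-\rho(\epsilon-c_0)\}$ satisfies $c(x^2\wedge1)\le D(x)\le x^2/2$.

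Let $m,N$ be the dimensions of the initial fit. Put $\mu_*=\langle P_m\beta_0,\cdot\rangle+p_N+c_0$ and $R=\mu_*-\mu_0-c_0$, so that $\mathsf ER^2\le Cn^{-2/3}$. Consider $\mu\in\mathcal S(m,N)$ with $\mathsf E\mu^2=x^2$, where $x=Mn^{-1/3}$. By (6), $\mathsf E\mu^4=o(x^2)$. Since
$$\mu^2-\mu^4\le\mu^2\wedge1\le2\{(\mu+R)^2\wedge1\}+2R^2,$$
the expected loss at $\mu_*+\mu$ exceeds that at $\mu_*$ by at least $cx^2-Cn^{-2/3}$.

By symmetrization and contraction [23], the centered average loss difference has expected supremum at most $Cx\sqrt{(m+N)/n}\le Cxn^{-1/3}$ on this sphere. Taking $M$ large and using convexity shows that $\widehat\mu_0-\mu_*$ has $L^2(\mathsf P)$ norm $O_p(n^{-1/3})$.

By Lemma 9 and (4), the slope error has norm $O_p(n^{-(2b-1)/(3s)})$. The piecewise polynomial part is uniformly within $O_p(\sqrt Nn^{-1/3})=O_p(n^{-1/6})$ of $g_0+c_0$. On retained observations the total error is therefore $O_p(n^{-(2b-1-a)/(6s)}+n^{-1/6})$. This is $o_p(\delta_0)$ because $2b-1-a>1$. □

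In the next two lemmas we consider Step 1 of round $t$ and suppose that $(\mathrm I_{t-1})$ holds. We condition on the earlier blocks and on all covariates. W.h.p. at least $n/2$ observations are retained. The residuals are independent and have the form
$$e_i=\epsilon_i'+\Delta_i,\qquad\epsilon_i'=\epsilon_i-c_{t-1},\qquad|\Delta_i|\le d:=n^{-\eta}h,$$
with $\Delta_i$ fixed. Also $h\le n^{-1/(12s)}$.

**Lemma 11** W.h.p. the following holds for all admissible $\psi$ whose cost $\sigma^2$ satisfies $\sigma^2L\le nh^2$. With $\Psi(x)=\mathsf E\psi(\epsilon'+x)-x$ and $|x|\le d$,
$$|\Psi(x)-\Psi(0)|\le C\sigma/\sqrt n,\qquad\mathsf E\psi(\epsilon'+x)^2\le C\sigma^2,\qquad\|\psi\|_\infty\le\sigma^2/h.$$

**Proof of Lemma 11** Let $\bar P$ be the average law of the residuals. Apply Bernstein's inequality to the $O(n^2)$ intervals, of every type, whose endpoints are infinite or are $k/n$-quantiles of $\bar P$. Sandwiching then shows that w.h.p.
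$$|(\mathbb P_n-\bar P)I|\le C\{\sqrt{\bar P(I)L/n}+L/n\}\quad\text{for all intervals }I.$$
The functions $\psi^{(j)}$ and $\psi^*$ are piecewise polynomials with bounded degree and a bounded number of pieces. Their upper and lower level sets are thus unions of boundedly many intervals. Integrating over levels and using the Cauchy–Schwarz inequality gives, simultaneously for all such functions $q$,
$$|(\mathbb P_n-\bar P)q|\le C\big\{\sqrt{\|q\|_\infty\bar P|q|\,L/n}+\|q\|_\infty L/n\big\}.\tag{7}$$

Put $B=\|\psi^*\|_\infty$ and $M=\mathbb P_n\psi^*$, so that $\sigma^2=BM$. By (2), $M\ge h$. Hence $B\le\sigma^2/h$, which is the third claim, and $BL/n\le h\le M$. Now (7) gives
$$\bar P\psi^*\le CM,\qquad h^j|(\mathbb P_n-\bar P)\psi^{(j)}|\le C\sigma\sqrt{L/n}.$$

Let $a_j=d^j\sup_{|x|\le d}|\Psi^{(j)}(x)|$. For $1\le j<K$, (2) shows that the average of $\Psi^{(j)}(\Delta_i)$ equals $(\bar P-\mathbb P_n)\psi^{(j)}$. The mean value theorem gives
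$$a_j\le Cn^{-\eta}\sigma\sqrt{L/n}+2a_{j+1}.$$
Moreover $a_K\le n^{-K\eta}B\le B/n\le\sigma/\sqrt n$. Thus $a_1\le C\sigma/\sqrt n$, which proves the first claim.

Taylor's formula gives $|\psi(\epsilon'+x)|\le\psi^*(\epsilon'+\Delta_i)+2^KB/n$ for each $i$. Taking expectations and averaging over $i$ yields $\mathsf E|\psi(\epsilon'+x)|\le CM$. Multiplying by $B$ proves the second claim. □

**Lemma 12** For every $F$, w.h.p. there is an admissible score with cost at most $C$. If E1($\alpha$) holds and $nh^\alpha\ge n^\eta$, then w.h.p. there is one with cost at most $Ch^{2-\alpha}$.

**Proof of Lemma 12** For the first claim take $l=1$, $y_0=0$ and $G=F$. For the second take $l=h$, and let $G$ have density $\alpha c_\pm|y|^{\alpha-1}$ on $\pm y>0$. By E1, this $G$ is the vague limit of $h^{-\alpha}\mathsf P\{(\epsilon-y_0)/h\in\cdot\}$.

Put $\phi(y)=\Phi(y)-\Phi(y-1)$ and $\Gamma(x)=\int\phi(y-x)\,G(\mathrm dy)$. The functions $\Gamma',\dots,\Gamma^{(K-1)}$ are linearly independent:

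- If $G=F$, then $\Gamma$ and these derivatives are integrable, and the Fourier transform of $\Gamma$ is nonzero near the origin.
- In the second case with $\alpha=1$, the same Fourier argument applies to $\Gamma'(x)=(c_+-c_-)\phi(-x)$.
- In the second case with $1<\alpha<2$, the derivatives have the distinct exact orders $|x|^{\alpha-1-j}$ at infinity, on a side where $c_\pm>0$.

So there are fixed points $x_1,\dots,x_{K-1}$ for which the matrix $\big(\int\phi^{(j)}(y-x_k)\,G(\mathrm dy)\big)_{1\le j,k<K}$ is invertible. The matrix
$$\widehat M_{jk}=l^{-\alpha}\,\mathbb P_n\phi^{(j)}\{(\cdot+c_{t-1}-y_0)/l-x_k\}$$
converges to it in probability. Indeed, its mean converges because $d/l\to0$ and $\phi^{(j)}$ is continuous with compact support, and its entries have variance $O(1/(nl^\alpha))$.

With $w=\widehat M^{-1}(1,0,\dots,0)^{\mathsf T}$, the score
$$\psi(y)=l^{1-\alpha}\sum_kw_k\phi\{(y+c_{t-1}-y_0)/l-x_k\}$$
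satisfies (2). Since $h\le l$, w.h.p. $\psi^*\le Cl^{1-\alpha}$. It vanishes outside an interval whose $\mathbb P_n$-mass is w.h.p. at most $Cl^\alpha$. The cost is therefore at most $Cl^{2-\alpha}$. □

**Lemma 13** Suppose that $(\mathrm I_{t-1})$ holds and round $t$ is not skipped. With $\nu=\nu_t$,
$$\begin{aligned}\|\widehat\beta-\beta_0\|^2&=O_p\big(R_\beta(\nu)+\min\{L^4R_\beta(\nu),n^{-1}\}\big),\\ \|\widehat g-g_0^\circ\|^2&=O_p\big(R_g(\nu)+\min\{L^4R_g(\nu),n^{-1}\}\big),\end{aligned}$$
and $\|\widehat\beta-\beta_0\|_\Sigma^2=O_p(n^{-2/3})$. In Setting II, $(\mathrm I_t)$ then holds w.h.p.

**Proof of Lemma 13** W.h.p. $\sigma^2(\widehat\psi)\le Cn/\nu$. This follows from the definition of $\nu$ if $\nu>n$, and from Lemma 12 if $\nu=n$. Also $1/\nu\le\delta_t^2\le\delta_{t-1}^2=n^{-4\eta}h^2$, so Lemma 11 applies to $\widehat\psi$. Put $c_t=c_{t-1}+\Psi(0)$. In Steps 2 and 3 we then have
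$$\widetilde Y_i=\mu_0(X_i,Z_i)+c_t+\varrho_i+\zeta_i.$$
Given the earlier blocks and the covariates, the $\varrho_i$ are fixed and the $\zeta_i$ are independent and centered, with
$$|\varrho_i|\le C\nu^{-1/2},\qquad\mathsf{Var}\,\zeta_i\le Cn/\nu,\qquad|\zeta_i|\le Cn/(\nu\delta_t).\tag{8}$$

Consider a fit $\langle u,\cdot\rangle+p$ over $\mathcal S(m,N)$ in Step 2. Its dimensions are determined by earlier blocks, so Lemma 9 applies. Its coefficients differ from those of $\langle P_m\beta_0,\cdot\rangle+p_N+c_t$ by
$$\widehat G^{-1}n^{-1}\sum_iA_i(\varrho_i'+\zeta_i),\qquad\varrho_i'=\varrho_i+\langle Q_m\beta_0,X_i\rangle+(g_0-p_N)(Z_i).$$
The $\varrho'$ term has squared norm at most $Cn^{-1}\sum_i\varrho_i'^2=O_p(\nu^{-1}+B_m+N^{-2r})$. The $\zeta$ term has conditional covariance at most $C\nu^{-1}I$. Taking the two groups of coordinates separately gives
$$\begin{aligned}\|u-P_m\beta_0\|_\Sigma^2&=O_p(m/\nu+B_m+N^{-2r}),\\ \|p-g_0-c_t\|^2&=O_p(N/\nu+B_m+N^{-2r}).\end{aligned}\tag{9}$$

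Both $m^{-s}$ and $m^{1-2a}/n$ are at most $m/\nu$ when $m=m(\nu)$, and at most $1/\nu$ when $m=m^+(\nu)$. Likewise, $N^{-2r}$ is at most $N/\nu$ when $N=N(\nu)$, and at most $1/\nu$ when $N=N^+(\nu)$. Furthermore $L^4m^{1-a}\le C$, because $m\ge n^{1/(a+2b)}$, and $m(\nu)/\nu\le n^{-2/3}$. The three error bounds now follow from (9) and Lemma 8, since centering does not increase the $L^2$ norm.

In Setting II, (9) also gives $\|\widehat u-\beta_0\|_\Sigma=O_p(L^2\delta_t)$. Apply C7 with a large moment and take a union bound. W.h.p. $|\langle\widehat u-\beta_0,X_i\rangle|\le n^{\eta/2}\delta_t$ for all observations of Step 3 and of later blocks. The responses in Step 3 therefore equal
$$p_N(Z_i)+c_t+O(n^{\eta/2}\delta_t)+\zeta_i.$$
By Lemma 9, the cellwise fit at any point has at most $Cn/N$ nonzero weights, each of size at most $CN/n$. The $O(\cdot)$ term thus contributes $O(n^{\eta/2}\delta_t)$ uniformly.

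By (8), each coordinate of $n^{-1}\sum_i\pi(Z_i)\zeta_i$ has variance at most $C/\nu$. Its summands are bounded by $C\sqrt N/(\nu\delta_t)\le C\nu^{-1/2}$. By Bernstein's inequality, w.h.p. all coordinates are $O(L\nu^{-1/2})$, so the noise contributes $O(L\sqrt{N/\nu})=O(L\delta_t)$ uniformly. This proves $(\mathrm I_t)$. □

**Proof of Theorem 2** Lemmas 10 and 13 apply with $t=1$, and $\nu_1\ge n$ always. Under E1, Lemma 12 gives $\sigma^2(\widehat\psi)\le Cn^{-(2-\alpha)/(12s)}$ w.h.p., and hence $\nu_1\ge cn^{\gamma'}$. It remains to note that $R_\beta(\nu)\le\nu^{-(2b-1)/(a+2b)}+n^{-1}$. □

**Proof of Theorem 3** A skipped round preserves $(\mathrm I_t)$. By Lemmas 10 and 13, w.h.p. $(\mathrm I_t)$ holds for all $t\le J$, and the final estimators satisfy the bounds of Lemma 13 with $\nu=\nu_J\ge n$. This proves the claim for arbitrary $F$.

Now assume E1. Write $\nu_t=n^{\gamma_t}$, $\gamma=\gamma(\alpha)$ and $\delta(n^x)^2=n^{-\Omega(x)}$. The function $\Omega$ is increasing and 1-Lipschitz, and (3) reads $\gamma=1+(1-\alpha/2)\Omega(\gamma)$.

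If $t\ge2$ and $\gamma_{t-1}\le\gamma$, then $nh^\alpha\ge n^{2\eta}$ by (3). Lemma 12 gives, w.h.p.,
$$\gamma_t\ge\bar\gamma\wedge\{1+(1-\alpha/2)\Omega(\gamma_{t-1})-3\eta\}.$$
Since $\gamma_t$ is nondecreasing and $\bar\gamma\ge\gamma$, in all cases
$$(\gamma-\gamma_t)_+\le\tfrac12(\gamma-\gamma_{t-1})_++3\eta.$$
Thus $(\gamma-\gamma_J)_+\le2^{1-J}+6\eta\le\kappa/2$. Both rate functions decrease in $\nu$, while their products with $\nu$ increase. At $\nu_J$ they are therefore at most $n^{\kappa/2}$ times their values at $\nu_*$. Lemma 13 completes the proof. □

For the lower bound we represent the error as a mixture of regular errors.

**Lemma 14** Under E2($\alpha$), $f=\sum_{k\ge0}p_kf_k$ for probabilities $p_k$ and densities $f_k$ with absolutely continuous square roots, with the following property. If $W$ equals $I_k=\int\{(\sqrt{f_k})'\}^2$ with probability $p_k$, then for $x>0$,
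$$\mathsf E(W\wedge x)\le Cx^{1-\alpha/2},\qquad\mathsf P(W\ge x)\le Cx^{-\alpha/2}.\tag{10}$$

**Proof of Lemma 14** Choose nonnegative $C2^k$-Lipschitz functions $\chi_k$ with $\sum_k\chi_k^2=1$ on $\{d_F>0\}$. Choose them so that $\chi_0$ vanishes on $\{d_F\le1/2\}$ and, for $k\ge1$, $\chi_k$ vanishes outside $\{2^{-k-1}<d_F<2^{1-k}\}$. Put $p_kf_k=\chi_k^2f$, omitting terms of mass zero.

E2 gives $p_k\le C2^{-k\alpha}$ and $p_kI_k\le C2^{k(2-\alpha)}$. Hence $\sum_k\min(xp_k,p_kI_k)\le Cx^{1-\alpha/2}$. The second bound follows by Markov's inequality. □

**Proof of Theorem 4** Put $\nu=\nu_*$, $\delta=\delta(\nu)$, $m=\lceil m(\nu)\rceil$ and $N=\lceil N(\nu)\rceil$.

*Step 1: a prior.* Let $\theta$ consist of independent $N(0,\nu^{-1}L^{-2})$ variables $\theta_k'$, $m<k\le2m$, and $\theta_l''$, $0\le l\le N$. W.h.p. $\theta$ lies in the set $\Theta$ on which all coordinates are at most $\nu^{-1/2}L^{-1/4}$ in absolute value.

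Take a smooth function $0\le\varphi\le1$ that equals one on $[-1/2,1/2]$ and is supported in $(-3/4,3/4)$. Set
$$g_0(z)=\sum_l\theta_l''\sqrt N\varphi(Nz-l).$$
On $\Theta$ its Hölder norm tends to zero.

Let $\mathbf e_j$ be an orthonormal basis of $H$, and let $\omega_j$ be independent standard normal variables. Put $X=\sum_jj^{-a/2}U_j\mathbf e_j$ and $\vartheta=\sum_kk^{a/2}\theta_k'\mathbf e_k$. Take $Z$ uniform and independent of $X$. The choice of $U_j$ and $\beta_0$ depends on which term defines $m(\nu)$.

(a) If $m(\nu)=\nu^{1/(a+2b)}$, take $U_j=\omega_j$ and $\beta_0=\vartheta$. On $\Theta$ this model belongs to $\mathcal M$ for large $n$.

(b) Otherwise $m^{2a}\sim\nu/n$, and $\gamma(\alpha)\le(4a+1)/(2a+1)$ gives $m^3=o(n)$. Take $\beta_0=\mathbf e_1+\vartheta$ and
$$U_1=\sqrt\varsigma\,\omega_1,\qquad U_k=\omega_k+(k^a-1)\theta_k'U_1\quad(m<k\le2m),$$
with $U_j=\omega_j$ for all other $j$. Here $\varsigma^{-1}=1+\sum_k(k^a-1)\theta_k'^2$.

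On $\Theta$ we have $\varsigma=1+O(1/n)$, and the covariance of $(U_j)_{j\le2m}$ is within $O(\sqrt{m/n})=o(1/m)$ of the identity in operator norm. By the min–max principle, $\lambda_j=j^{-a}\{1+o(1/m)\}$ for $j\le2m$, and $\lambda_j=j^{-a}$ for $j>2m$. The eigenvalue conditions of $\mathcal M$ follow.

Let $\Lambda=\mathrm{diag}(0,2^{-a},3^{-a},\dots)$ and $w=(I-\Lambda)\beta_0$. Then $\Sigma=\varsigma\,w\otimes w+\Lambda$ and $\varsigma\langle w,\beta_0\rangle=1$, so $\Sigma\beta_0=\beta_0$. Since $\lambda_2<1$, the slope $\beta_0$ is a multiple of $v_1$, and its norm is at most 2. This model also belongs to $\mathcal M$.

In case (b), replace $\varsigma$ by 1. On $\Theta$ this changes the law of the sample by $o(1)$ in total variation, because only the normal marginals of the $U_{i1}$ change. It therefore suffices to prove the lower bounds in probability under the full Gaussian prior with $\varsigma=1$.

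Reveal also the mixture component of each $\epsilon_i$ in Lemma 14, and let $W_i$ be the corresponding value of $W$. Let $\mathcal D$ consist of these labels and all covariates. Up to a known offset,
$$Y_i=A_i^{\mathsf T}\theta+\epsilon_i,$$
where $A_i$ now consists of the $U_{ik}$, $m<k\le2m$, and the $\sqrt N\varphi(NZ_i-l)$.

Given $\mathcal D$, the vector $\theta$ is Gaussian with independent coordinates. Their precisions equal $\nu L^2$, increased in case (b) by at most $Cm^{2a}\sum_iU_{i1}^2$. The largest precision is thus $O_p(\nu L^2)$. Given $\theta\in\Theta$, the vector $(U_{ik})_{m<k\le2m}$ is centered Gaussian with covariance between $I$ and $2I$, and $\mathsf E(A_iA_i^{\mathsf T}\mid\theta)\preceq CI$.

*Step 2: directions carrying little information.* Fix a coordinate of $\theta$, and let $z_i$ be the corresponding entry of $A_i$. We construct a $\mathcal D$-measurable vector $u$, equal to one in this coordinate, such that
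$$|u|^2=O_p(1),\qquad\sum_iW_i(A_i^{\mathsf T}u)^2=O_p(\nu L),\tag{11}$$
uniformly in the choice of coordinate. If the coordinate is some $\theta_l''$, then $u$ will vanish in all other $\theta''$ coordinates.

First suppose that $m\ge N$. Let $S=\{i:W_i>M\delta^{-2}\}$. By (3) and (10), $|S|\le m/4$ w.h.p. when $M$ is a large constant. Form the matrix $(U_{ik})$ with rows $i\in S$ and columns $m<k\le2m$, omitting the fixed coordinate if it is among them. By (F2), its smallest singular value is w.h.p. at least $\sqrt m/4$.

Use these coordinates to solve $A_i^{\mathsf T}u=0$, $i\in S$, with minimum norm. Then $|u|^2\le1+Cm^{-1}\sum_{i\in S}z_i^2=O_p(1)$. Given $\theta$ and the labels, the rows outside $S$ are independent of $u$. Conditioning also on $u$, the sum in (11) has mean at most
$$C|u|^2\sum_i(W_i\wedge M\delta^{-2})=O_p(n\delta^{\alpha-2})=O_p(\nu).$$

Next suppose that $N>m$, so that $n/N\sim\delta^{-\alpha}$ and $N\delta^{-2}\sim\nu$. Let $\mathcal I_l=\{i:|NZ_i-l|<1\}$. By (10),
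$$\mathsf P\Big(\sum_{i\in\mathcal I_l}W_i>x\Big)\le\frac{2n}N\,\frac{\mathsf E(W\wedge x)}x\le C(\delta^2x)^{-\alpha/2}.$$
So for the coordinate $\theta_l''$ the unit vector satisfies (11).

For a coordinate $\theta_k'$, let $i(l)$ be the first index that maximizes $W_i$ over $\mathcal I_l$. Let $\mathcal C_l=\{z:-1/2\le Nz-l<1/2\}$. Put $y_l=z_{i(l)}$ if $Z_{i(l)}\in\mathcal C_l$, and $y_l=0$ otherwise or if $\mathcal I_l$ is empty. Give $u$ the entries $-y_l/\sqrt N$ in the coordinates $\theta_l''$, and zero in the other $\theta'$ coordinates. Then
$$A_i^{\mathsf T}u=\sum_{l:\,i\in\mathcal I_l}\{z_i\mathbf 1(Z_i\in\mathcal C_l)-y_l\varphi(NZ_i-l)\}.$$
There are at most two terms, and term $l$ vanishes when $i=i(l)$.

Call $i$ *dominated* if some $j\ne i$ has $|Z_j-Z_i|<2/N$ and $W_j\ge W_i$. Then $A_i^{\mathsf T}u=0$ unless $i$ is dominated. Given $\theta\in\Theta$, the labels and the $Z_i$, both $|u|^2$ and $(A_i^{\mathsf T}u)^2$ have bounded means. It remains to bound the sum of the $W_i$ over dominated $i$.

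Given $W_i$, the probability that $i$ is dominated is at most $C(\delta^2W_i)^{-\alpha/2}$, by (10). Also $\max_iW_i\le n^3$ w.h.p. Splitting the range of $W_i$ dyadically gives
$$\mathsf E\sum_{i\text{ dominated}}W_i\mathbf 1(W_i\le n^3)\le Cn\sum_{0\le j\le CL}(2^j\delta^{-2})^{1-\alpha/2}2^{-j\alpha/2}\le C\nu L,$$
where the last step uses $\alpha\ge1$. This proves (11).

*Step 3: one linear functional.* Let $\ell(\theta)$ be either $\theta_k'$ or $\theta_l''-\theta_{l+1}''$. Take the vector $u$ constructed for $\theta_k'$ or $\theta_l''$ respectively, so that $\ell(u)=1$. Put $\tau=\nu^{-1/2}L^{-2}$ and fix an integer $j$.

Given $\mathcal D$, compare the laws of $(\theta,(Y_i))$ and $(\theta+j\tau u,(Y_i))$. In parameter and residual coordinates, the first is a product measure and the second is its translate by $j\tau(u,(-A_i^{\mathsf T}u)_i)$. Translating a density $q$ by $x$ gives squared Hellinger distance at most $x^2\int\{(\sqrt q)'\}^2$. Squared Hellinger distance is subadditive over products, so for our two laws it is at most
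$$j^2\tau^2\Big\{O_p(\nu L^2)|u|^2+\sum_iW_i(A_i^{\mathsf T}u)^2\Big\}=o_p(1).$$

Hence, for any estimator $T$, the probability of $\{|T-\ell(\theta)-j\tau|<\tau/2\}$ differs by $o(1)$ from its value at $j=0$. These events are disjoint for different $j$. Using an arbitrarily large fixed number of them gives
$$\mathsf P\{|T-\ell(\theta)|<\tau/2\}\to0,$$
uniformly in $T$ and $\ell$. By Markov's inequality, in any nonrandom collection of such functionals, w.h.p. at least half are estimated with error at least $\tau/2$.

*Step 4: the losses.* Given $\widetilde\beta$, estimate $\theta_k'$ by $k^{-a/2}\langle\widetilde\beta,\mathbf e_k\rangle$. Step 3 shows that w.h.p.
$$\|\widetilde\beta-\beta_0\|^2\ge m^{a+1}\tau^2/8\ge cL^{-4}R_\beta(\nu).$$

On $\{|Nz-l|\le1/4\}$ we have $g_0=\sqrt N\theta_l''$. Given $\widetilde g$, let $T_l$ be $N^{-1/2}$ times its average on this interval. By the Cauchy–Schwarz inequality, summing over odd $l\le N-2$,
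$$\sum_l\{T_l-T_{l+1}-(\theta_l''-\theta_{l+1}'')\}^2\le C\|\widetilde g-g_0^\circ\|^2.$$
By Step 3, the left side is w.h.p. at least $cN\tau^2\ge cL^{-4}R_g(\nu)$. Since $cL^{-4}\ge L^{-5}$ for large $n$, the theorem follows. □

**Proof of Corollaries 5 and 6** If $g_0$ is known, subtract it and apply Theorem 3 with a large value of $r$. As $r\to\infty$, $\gamma_g\to2/\alpha>\gamma_\beta$, so the slope is estimated at rate $n^\kappa R_\beta(n^{\gamma_\beta})$.

If $\beta_0$ is known, subtract $\langle\beta_0,X\rangle$ and replace $X$ by an independent simulated Gaussian process with zero slope. Theorem 3 with large $a$ and $b$ gives the rate $n^\kappa R_g(n^{\gamma_g})$. The exponents of $R_\beta(n^x)$ and $R_g(n^x)$ are strictly monotone in $x$, so Theorem 4 gives Corollary 5.

For $\alpha=1$ we have $\nu_*/n\le n^{2a/(2a+1)}$. The second term of $R_\beta(\nu_*)$ is therefore at least $n^{-3a/(2a+1)}$. For large $b$ and $r$, equality holds and this term dominates. □

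**Proof of Remark 7** The residuals equal $\int g_0+\epsilon+\Delta$, where $\Delta=\langle\beta_0-\widehat\beta,X\rangle+(g_0^\circ-\widehat g)(Z)$. Given the earlier blocks, $|\mathsf E\Delta|\le C\|\widehat g-g_0^\circ\|$ because $\mathsf EX=0$, and $\mathsf E\Delta^2=O_p(n^{-2/3})$ by Lemma 13.

The assumption gives $|F(x)-1/2-f(0)x|\le Cx^2$ for all $x$. The residual distribution function at $\int g_0+x$ is therefore
$$1/2+f(0)(x-\mathsf E\Delta)+O(x^2+\mathsf E\Delta^2).$$
Apply Chebyshev's inequality to the empirical distribution function at $x=\pm M(\|\widehat g-g_0^\circ\|+n^{-1/2})$, and let $M$ be large. □

## References

[1] Ramsay J O, Silverman B W. *Functional Data Analysis* [M]. 2nd ed. New York: Springer, 2005.

[2] Hall P, Horowitz J L. Methodology and convergence rates for functional linear regression [J]. *Ann. Statist.*, 2007, **35(1)**: 70–91.

[3] Kato K. Estimation in functional linear quantile regression [J]. *Ann. Statist.*, 2012, **40(6)**: 3108–3136.

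[4] Yan S X, Yao F. Functional principal component analysis: minimax optimality from sparse to dense designs and beyond [EB/OL]. arXiv:2611.24228, 2026.

[5] Lian H. Functional partial linear model [J]. *J. Nonparametr. Stat.*, 2011, **23(1)**: 115–128.

[6] Tang Q G, Kong L L. Quantile regression in functional linear semiparametric model [J]. *Statistics*, 2017, **51(6)**: 1342–1358.

[7] Boente G, Salibian-Barrera M, Vena P. Robust estimation for semi-functional linear regression models [J]. *Comput. Statist. Data Anal.*, 2020, **152**: 107041.

[8] Yu P, Zhang Z Z, Du J. Estimation in functional partial linear composite quantile regression model [J]. *Chinese J. Appl. Probab. Statist.*, 2017, **33(2)**: 170–190.

[9] Zou H, Yuan M. Composite quantile regression and the oracle model selection theory [J]. *Ann. Statist.*, 2008, **36(3)**: 1108–1126.

[10] Guo K L, Fan J, Zhu L X. Optimal prediction for kernel-based semi-functional linear regression [EB/OL]. arXiv:2110.15536, 2021.

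[11] Wahl M. A theory of nonparametric regression in the presence of complex nuisance components [EB/OL]. arXiv:1403.1088, 2014.

[12] Ibragimov I A, Has'minskii R Z. *Statistical Estimation: Asymptotic Theory* [M]. New York: Springer, 1981.

[13] Hall P, Van Keilegom I. Nonparametric "regression" when errors are positioned at end-points [J]. *Bernoulli*, 2009, **15(3)**: 614–633.

[14] Jirak M, Meister A, Reiß M. Adaptive function estimation in nonparametric regression with one-sided errors [J]. *Ann. Statist.*, 2014, **42(5)**: 1970–2002.

[15] Reiß M, Selk L. Efficient estimation of functionals in nonparametric boundary models [J]. *Bernoulli*, 2017, **23(2)**: 1022–1055.

[16] Kao Y C, Xu M, Zhang C H. Choosing the $p$ in $L_p$ loss: adaptive rates for symmetric mean estimation [C]. *Conference on Learning Theory*, 2024.

[17] Compton S, Schramm T. Algorithms for adaptive and heteroskedastic linear regression at the computational threshold [EB/OL]. arXiv:2608.18402, 2026.

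[18] Bickel P J. One-step Huber estimates in the linear model [J]. *J. Amer. Statist. Assoc.*, 1975, **70(350)**: 428–434.

[19] Bradic J, Fan J Q, Wang W W. Penalized composite quasi-likelihood for ultrahigh dimensional variable selection [J]. *J. R. Stat. Soc. Ser. B*, 2011, **73(3)**: 325–349.

[20] Mackey L, Syrgkanis V, Zadik I. Orthogonal machine learning: power and limitations [C]. *International Conference on Machine Learning*, 2018.

[21] Oliveira R I. Sums of random Hermitian matrices and an inequality by Rudelson [EB/OL]. arXiv:1004.3821, 2010.

[22] Davidson K R, Szarek S J. Local operator theory, random matrices and Banach spaces [M]// *Handbook of the Geometry of Banach Spaces*, Vol. I. Amsterdam: North-Holland, 2001: 317–366.

[23] Ledoux M, Talagrand M. *Probability in Banach Spaces* [M]. Berlin: Springer, 1991.
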